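# Comparing Clustered Causal Graphs by the Abstractions They Admit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal graph with clustered variables admits a class of abstractions: the high-level models that are interventionally consistent $\alpha$-abstractions of at least one model on that graph. The Partial Cluster DAG does not determine this class. We find the graphical structure that does. For acyclic models with finite ranges of unrestricted size, and clusterings whose Partial Cluster DAG is acyclic, one class is contained in another if and only if a condition based on graph simulation holds. The condition is testable in polynomial time and allows hidden confounders, dropped variables and arbitrary surjective range maps. It tells exactly when a given base graph realizes every model on its Partial Cluster DAG. Deleting one of its two clauses gives the criterion for constructive $\tau$-abstractions under whole-cluster interventions. Although inclusion between classes is easy to decide, membership is not: there is a fixed graph on 13 variables for which it is undecidable whether a given model belongs to its class. For constructive $\tau$-abstractions, membership is decidable.

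## 1 Introduction

The wiring of a system is often better known than its mechanisms. We may know which components influence which, and we may have decided how to group them, long before we can write down a structural causal model (SCM). It is then natural to ask which high-level causal explanations this wiring leaves open.

Two formalisms bear on the question. A graphical abstraction, such as a Cluster DAG (CDAG; Anand et al., 2023), merges the vertices of a graph. A functional abstraction, such as an $\alpha$-abstraction (Rischel, 2020) or a constructive $\tau$-abstraction (Beckers and Halpern, 2019), maps the values of one SCM onto those of another in a way that respects interventions. Schooltink and Zennaro (2025) connect the two. They introduce Partial Cluster DAGs (PCDAGs), which may also drop variables, and identify them, under faithfulness, with the graphs of consistent $\alpha$-abstractions whose range maps are bijective.

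That connection assigns a graph to an abstraction. It does not say which abstractions a base graph can produce. A model on the PCDAG may have no low-level realization at all, and two base graphs with the same PCDAG may support different high-level explanations. To complete the alignment, we need a graphical relation that holds exactly when one base graph can produce every abstraction that another can.

We give such a relation. Throughout, models are acyclic, ranges are finite but of unrestricted size, interventions set whole clusters, and PCDAGs are acyclic. We assume neither bijectivity nor faithfulness. Our results are the following.

1. Inclusion between classes of abstractions is equivalent to a graphical condition that can be tested in polynomial time (Thm. 1). The conditions for $\alpha$- and $\tau$-abstractions differ by one clause, which we call a *relay*.
2. The condition determines when every SCM on a PCDAG is realized by the given base graph (Thm. 2).
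3. There are finitely many classes for each number $k$ of clusters. However, the number that share one CDAG can be a tower of exponentials of height linear in $k$ (Thm. 3).
4. For one fixed base graph, it is undecidable whether a given model is a consistent $\alpha$-abstraction of some model on it (Thm. 4). For $\tau$-abstractions this is decidable on every graph (Prop. 1).

Schooltink and Zennaro also match the maps that make up $\alpha$- and constructive $\tau$-abstractions. Results 1 and 4 show that, once consistency is imposed, the two frameworks admit different abstractions.

**Related Work.** The completeness results of Anand et al. (2023) produce *some* base graph compatible with a CDAG, which need not be the graph at hand. For a given base graph, Nykänen et al. (2026) give sufficient conditions for clustering to preserve non-identifiability. Xia and Bareinboim (2024, 2025) and Englberger and Dhami (2025) derive high-level graphs and inference rules from a low-level model. Our question is which high-level models can occur.

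Two results are closest to ours. Ansanelli et al. (2024) compare causal structures whose visible variables are probed individually and at full resolution. They show that interventional dominance is containment of the mDAGs of Evans (2016). Our criterion reduces to theirs for singleton clusters. Massidda et al. (2024; see also Massidda et al., 2026) show, for faithful linear models and linear abstractions, that an abstract edge requires *each* relevant variable of its tail to reach *some* relevant variable of its head. Our Lem. 3 has the same pattern of quantifiers. We use it recursively and without linearity, and obtain a condition that is also sufficient, in the presence of confounding.

Simulation between graphs is due to Milner (1971). Testing inclusion on a canonical instance follows Chandra and Merlin (1977), and perfect correlation is a standard witness for a common cause. The undecidability proof borrows multi-prover zero knowledge (Ben-Or, Goldwasser, Kilian and Wigderson, 1988) and the checking of protocol views (Ishai et al., 2007). It also uses equalities of measure to express existence, as in probability logic (Kuyper and Terwijn, 2013).

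## 2 Preliminaries

We first fix our conventions for SCMs, and then recall the two kinds of abstraction.

**Notation.** We write $[k]=\{1,\dots,k\}$. The range of a variable $V$ is $\mathcal R(V)$, and the range of a set of variables is the product of their ranges. A function on a product *depends on* a coordinate if changing that coordinate alone can change its value. The coordinates on which it depends determine its value.

### 2.1 Causality

A *causal graph* $G$ is a DAG on endogenous variables $\mathbf V$ and exogenous variables $\mathbf U$. Exogenous variables have no parents and any number of children. Every endogenous variable has at least one exogenous parent. In examples, each variable has its own private noise, and $V\leftrightarrow W$ denotes a further exogenous parent shared by $V$ and $W$.

An *SCM on $G$* assigns a finite nonempty range to each variable and a mechanism to each endogenous variable. A mechanism is a function of the parents in $G$, and it may ignore some of them. The exogenous variables are independent, and each of their values has positive probability. An intervention replaces some mechanisms by constants.

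### 2.2 Graphical Abstraction

**Definition 1 (Clustered Graph).** A clustered graph $\mathcal G=(G,\varphi)$ consists of a causal graph and a surjection $\varphi:\mathbf R\to[k]$, where $\mathbf R\subseteq\mathbf V$. Its clusters are $\mathbf C_i=\varphi^{-1}(i)$ and its remainder is $\mathbf Q=\mathbf V\setminus\mathbf R$. For $i\ne j$, its PCDAG has

1. an edge $i\to j$ if some directed path from $\mathbf C_i$ to $\mathbf C_j$ has all its intermediate vertices in $\mathbf Q$;
2. an edge $i\leftrightarrow j$ if some exogenous variable has such paths to both clusters.

We require the directed edges of the PCDAG to be acyclic.

A *cluster intervention* $\mathbf x_I$ sets each $\mathbf C_i$ with $i\in I\subseteq[k]$ to a value $\mathbf x_i\in\mathcal R(\mathbf C_i)$. The set $I$ may be empty. We write $\mathcal M(e,\mathbf x_I)$ for the values of all $k$ clusters under this intervention and the exogenous setting $e$.

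### 2.3 Functional Abstraction

Let $\mathcal M$ be an SCM on $\mathcal G$. Let $\mathcal M'$ be an SCM with endogenous variables $V'_1,\dots,V'_k$, on any causal graph. An *$\alpha$-abstraction* with variable map $\varphi$ is a family of surjections $\alpha_i:\mathcal R(\mathbf C_i)\to\mathcal R(V'_i)$. Let $E$ and $E'$ be the random exogenous settings of the two models.

**Definition 2 (Consistency).** The *error* of $\alpha$ is the largest total variation distance, over all cluster interventions, between the laws of
$$\alpha(\mathcal M(E,\mathbf x_I))\qquad\text{and}\qquad \mathcal M'(E',\alpha(\mathbf x_I)).$$
The abstraction is *$\mathcal L_2$-consistent* if its error is zero. It is *$\tau$-consistent* if there is a map $\tau_{\mathbf U}$ such that $\tau_{\mathbf U}(E)$ has the law of $E'$ and
$$\alpha(\mathcal M(e,\mathbf x_I))=\mathcal M'(\tau_{\mathbf U}(e),\alpha(\mathbf x_I))\quad\text{for all }e\text{ and }\mathbf x_I.\tag{1}$$

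The second notion is constructive $\tau$-abstraction, with cluster interventions as the allowed interventions and a measure-preserving exogenous map. It implies the first. Both notions are preserved under composition.

**Definition 3 (Admitted Abstractions).** $\mathrm{Abs}_\alpha(\mathcal G)$ is the class of SCMs that are $\mathcal L_2$-consistent abstractions of some SCM on $\mathcal G$. The subclass $\mathrm{Abs}_\tau(\mathcal G)$ is defined in the same way with $\tau$-consistency.

## 3 Extending Graphical Abstractions: Simulations and Relays

The PCDAG does not determine these classes, even without confounding.

**Example 1.** Take the edges $B_1\to B_2$, $B_1\to Z_1$ and $B_2\to Z_2$, with clusters $\mathbf B=\{B_1,B_2\}$, $\{Z_1\}$ and $\{Z_2\}$. The CDAG is $Z_1\leftarrow\mathbf B\to Z_2$. Consider the high-level model in which $\mathbf B$ is a bit and both children copy it. Under an intervention $(b_1,b_2)$, the variable $Z_1$ sees only $b_1$ and $Z_2$ sees only $b_2$. Consistency makes $\alpha_{\mathbf B}$ a function of $b_1$ alone and also of $b_2$ alone. It is then constant, so the model is not admitted. Adding the edge $B_1\to Z_2$ leaves the CDAG unchanged, and the model is now admitted.

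We must therefore track which variables can supply a value to which others.

**Definition 4 (Feeding).** Let $W\in\mathbf C_j$ and $X\in(\mathbf U\cup\mathbf R)\setminus\mathbf C_j$. We say that $X$ *feeds* $W$, written $X\rightsquigarrow W$, if some directed path from $X$ to $W$ has all its intermediate vertices in $\mathbf Q\cup\mathbf C_j$. Let $\mathrm{Out}(X)=\{W:X\rightsquigarrow W\}$. The *reduced graph* $\mathcal G^\circ$ has vertices $\mathbf U\cup\mathbf R$, edges $\rightsquigarrow$, and the same clusters as $\mathcal G$.

Feeding extends the mediated adjacency of Schooltink and Zennaro by letting the path continue inside the receiving cluster. If a variable of $\mathbf C_i$ feeds one of $\mathbf C_j$, then $i\to j$ is in the PCDAG. Hence an SCM $\mathcal M$ on $\mathcal G^\circ$ can be read as an acyclic SCM $\mathcal M^\varphi$ whose $k$ variables are the clusters.

**Lemma 1 (Reduction).** Every SCM on $\mathcal G$ has the same exogenous law and the same function $\mathcal M(e,\mathbf x_I)$ as some SCM on $\mathcal G^\circ$. Conversely, $\mathcal M^\varphi\in\mathrm{Abs}_\tau(\mathcal G)$ for every SCM $\mathcal M$ on $\mathcal G^\circ$. Thus $\mathcal G$ and $\mathcal G^\circ$ admit the same abstractions of either kind. *[Proof in App. B.1.]*

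Now let $\mathcal H$ be a second clustered graph, with clusters $\mathbf D_1,\dots,\mathbf D_k$.

**Definition 5 (Simulation and Covering).** A variable $Y$ of $\mathcal H$ *simulates* a variable $V$ of $\mathcal G$, written $V\preceq Y$, if $V\in\mathbf C_i$ and $Y\in\mathbf D_i$ for the same $i$, and $Y$ covers $\mathrm{Out}(V)$. An exogenous or clustered vertex $X$ of $\mathcal H$ *covers* a set $\mathbf O$ of variables of $\mathcal G$ if
$$\text{for every }W\in\mathbf O\text{ there is }Y\text{ with }X\rightsquigarrow Y\text{ and }W\preceq Y.$$

This is a recursion along a reverse topological order of $\mathcal G^\circ$. By induction along that order, simulation is transitive across clustered graphs.

An exogenous variable that covers $\mathrm{Out}(U)$ can take over the role of $U$. Under $\mathcal L_2$-consistency there is a second way to do this.

**Example 2.** Take clusters $\{X,H\}$, $\{Z_1\}$ and $\{Z_2\}$, with edges $X\to Z_1$, $X\to Z_2$, $H\to Z_1$ and $H\leftrightarrow Z_1$. Let $X$ and the confounder $K$ be independent fair bits, and put
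$$H=K,\qquad Z_1=X\oplus H\oplus K,\qquad Z_2=X.$$
Let $\alpha$ forget $H$. Without intervention, $Z_1=X$. Under every intervention on $\{X,H\}$, the variable $Z_1$ is a fair bit. We obtain an $\mathcal L_2$-consistent abstraction in which $X$ and $Z_1$ are copies of a common confounder, although $X$ is unconfounded in the base graph.

No $\tau$-consistent abstraction of a model on this graph has these interventional distributions. Since $V_3'$ copies $V_1'$, the map $\alpha_1$ would depend on $X$ alone. By (1), the abstract value of $Z_1$ would be a function of $\alpha_1(X)$ and the exogenous parents of $Z_1$, and it would be fair for each fixed value of $\alpha_1(X)$. It would therefore be independent of $\alpha_1(X)$.

In this example one variable passes on a random value, and another passes on a key that the receiver already holds. The next definition describes that arrangement in general.

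**Definition 6 (Relay).** A set $\mathbf O$ of variables of $\mathcal G$ is *relayed* in $\mathcal H$ through cluster $i$ if $\mathbf O\cap\mathbf C_i$ and $\mathbf O\setminus\mathbf C_i$ are nonempty, and $\mathcal H$ has exogenous variables $S,S^*$ and variables $Y,Y^*\in\mathbf D_i$ such that:

1. $S\rightsquigarrow Y$ and $S^*\rightsquigarrow Y^*$;
2. $S$ covers $\mathbf O\cap\mathbf C_i$;
3. each of $Y$, $Y^*$ and $S^*$ covers $\mathbf O\setminus\mathbf C_i$.

The witnesses need not be distinct.

## 4 Aligning Graphical and Functional Comparison

Call an exogenous variable $U$ of $\mathcal G$ *covered* if an exogenous variable of $\mathcal H$ covers $\mathrm{Out}(U)$. Call it *relayed* if $\mathrm{Out}(U)$ is relayed in $\mathcal H$ through some cluster. We show that these are the only two ways for $\mathcal H$ to replace $U$.

In the direction from graphs to abstractions, we construct a model.

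**Lemma 2 (Covers and Relays $\Rightarrow$ Abstraction).** Suppose that every exogenous variable of $\mathcal G$ is covered or relayed. Then $\mathcal M^\varphi\in\mathrm{Abs}_\alpha(\mathcal H)$ for every SCM $\mathcal M$ on $\mathcal G^\circ$. If all are covered, then $\mathcal M^\varphi\in\mathrm{Abs}_\tau(\mathcal H)$. *[Proof in App. B.2.]*

For the other direction, one test model for each exogenous variable is enough.

**Definition 7 (Token Model).** Fix an exogenous variable $U$ of $\mathcal G$. Make $U$ a fair bit and all other exogenous variables constant. Give each $W\in\mathbf R$ one bit for every directed path $\pi$ from $U$ to $W$ in $\mathcal G^\circ$. The bit of a one-edge path copies $U$. The bit of a longer path copies the bit of that path with its last edge removed. The token model $\mathcal T_U$ is this SCM, read on the clusters.

By Lem. 1, $\mathcal T_U\in\mathrm{Abs}_\tau(\mathcal G)$. Given an abstraction onto $\mathcal T_U$ and a path $\pi$ ending in $\mathbf C_i$, let $\beta_\pi$ be the $\pi$-coordinate of $\alpha_i$.

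**Lemma 3 (Abstraction $\Rightarrow$ Simulation).** Suppose that an SCM on $\mathcal H$ has an abstraction onto $\mathcal T_U$ with error less than $1/2$. If $\pi$ ends at $W$, then $\beta_\pi$ depends on at least one variable, and every variable on which it depends simulates $W$. *[Proof in App. B.3.]*

The next lemma is the main step. A base model may pass arbitrary messages through the information that $\alpha$ discards. The lemma shows that every such scheme that reproduces a confounder exactly contains a cover or a relay.

**Lemma 4 (Abstraction $\Rightarrow$ Cover or Relay).** If $\mathcal T_U\in\mathrm{Abs}_\alpha(\mathcal H)$, then $U$ is covered or relayed. If $\mathcal T_U\in\mathrm{Abs}_\tau(\mathcal H)$, then $U$ is covered. *[Proof in App. B.4.]*

Together the lemmas give our main result.

**Theorem 1 (Alignment).** Let $\mathcal G$ and $\mathcal H$ be clustered graphs with $k$ clusters and acyclic PCDAGs. For SCMs with finite ranges of unrestricted size:

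1. $\mathrm{Abs}_\alpha(\mathcal G)\subseteq\mathrm{Abs}_\alpha(\mathcal H)$ if and only if every exogenous variable of $\mathcal G$ is covered or relayed in $\mathcal H$.
2. $\mathrm{Abs}_\tau(\mathcal G)\subseteq\mathrm{Abs}_\tau(\mathcal H)$ if and only if every exogenous variable of $\mathcal G$ is covered in $\mathcal H$.

Both conditions can be tested in polynomial time. If $U$ violates one of them, then $\mathcal T_U$ witnesses the failure of that inclusion. *[Proof in App. B.5.]*

When all clusters are singletons, relays add nothing, and we obtain the mDAG order of Ansanelli et al. (2024).

**Corollary 1 (Singleton Clusters).** Suppose that all clusters of $\mathcal G$ and $\mathcal H$ are singletons, identified with their indices. Either inclusion holds if and only if every directed edge of the PCDAG of $\mathcal G$ is in that of $\mathcal H$, and for every exogenous $U$ of $\mathcal G$ there is an exogenous $S$ of $\mathcal H$ with $\mathrm{Out}(U)\subseteq\mathrm{Out}(S)$. *[Proof in App. B.5.]*

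## 5 What a Partial CDAG Retains

We now compare a base graph with its own PCDAG. Let $\mathcal P(\mathcal G)$ have singleton clusters $1,\dots,k$, the directed edges of the PCDAG, and the exogenous variables $U$ of $\mathcal G$, each with children $\varphi(\mathrm{Out}(U))$. This is the PCDAG with its confounders drawn explicitly.

The vertex $i$ simulates every variable of $\mathbf C_i$. By Thm. 1, $\mathcal P(\mathcal G)$ therefore admits every abstraction that $\mathcal G$ admits. Call the PCDAG *tight* if every SCM on $\mathcal P(\mathcal G)$ belongs to $\mathrm{Abs}_\alpha(\mathcal G)$. By composition, this means that the two graphs admit the same $\mathcal L_2$-consistent abstractions.

Recursively, call $V\in\mathbf C_i$ *full* if it feeds a full variable of $\mathbf C_j$ for every PCDAG edge $i\to j$. A vertex *serves* $N\subseteq[k]$ if it feeds a full variable of $\mathbf C_j$ for every $j\in N$.

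**Theorem 2 (Tightness of PCDAGs).** The PCDAG of a clustered graph $\mathcal G$ is tight if and only if, for every exogenous $U$, the set $N=\varphi(\mathrm{Out}(U))$ satisfies one of the following.

1. Some exogenous variable serves $N$.
2. For some $i\in N$ there are exogenous $S,S^*$ and $Y,Y^*\in\mathbf C_i$, with $S\rightsquigarrow Y$ and $S^*\rightsquigarrow Y^*$, such that $S$ serves $\{i\}$ and each of $Y,Y^*,S^*$ serves $N\setminus\{i\}$.

For $\tau$-consistency the criterion is clause 1 alone. A PCDAG without bidirected edges is tight if and only if every cluster contains a full variable. If some cluster contains none, then some SCM on $\mathcal P(\mathcal G)$ has error at least $1/2$ under every abstraction from every SCM on $\mathcal G$. *[Proof in App. B.6.]*

In Example 1 the cluster $\mathbf B$ has no full variable. In Example 2 the PCDAG is tight, but only through clause 2. Tightness does not require the base graph to contain a copy of the PCDAG. For instance, the tree $D_1\leftarrow B\leftarrow A\to C\to D_2$, with $D_1$ and $D_2$ clustered, realizes every SCM on its diamond-shaped CDAG.

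When a PCDAG is not tight, one might hope to repair it with a few additional marks or vertices. The next theorem shows that a finite repair exists, but that it can be enormous. Define
$$n_0=0,\quad n_{m+1}=n_m+2^{n_m},\qquad a_0=4,\quad a_{m+1}=\binom{a_m}{\lfloor a_m/2\rfloor}.$$

**Theorem 3 (Size of an Exact Summary).** The following hold for both $\mathrm{Abs}_\alpha$ and $\mathrm{Abs}_\tau$.

1. Every clustered graph with $k$ clusters admits the same abstractions as one with at most $n_k$ endogenous and $2^{n_k}$ exogenous variables.
2. For $k\ge6$, there are $2^{a_{k-4}}-1$ clustered graphs, without confounders or remainder, that have the same CDAG and pairwise different classes. One of these classes cannot be obtained from a graph with fewer than $a_{k-4}$ endogenous variables.

*[Proof in App. B.7.]*

Both sequences grow as towers of exponentials. Seven clusters can already require $a_3=184756$ variables, and eight can require more than $2^{184000}$.

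## 6 Realizing a Single Abstraction

Thm. 1 decides whether $\mathcal H$ realizes all the abstractions of $\mathcal G$. Deciding whether it realizes one given model turns out to be much harder. The input is now an SCM specified by tables, with rational probabilities.

**Theorem 4 (Undecidability for $\alpha$-Abstractions).** There is a fixed clustered graph $\mathcal G_0$ with 13 endogenous variables, each forming its own cluster, for which membership in $\mathrm{Abs}_\alpha(\mathcal G_0)$ is undecidable. *[Proof in App. B.8.]*

The theorem concerns exact consistency and finite base models of unrestricted size. In the reduction, the discarded part of the base model contains a periodic tiling. The high-level distributions certify that the tiling is correct, but they do not depend on the tiling or on its period. They can therefore be written down without knowing whether a tiling exists.

**Proposition 1 (Decidability for $\tau$-Abstractions).** Given a clustered graph $\mathcal G$ and an SCM $\mathcal M'$ with rational probabilities, it is decidable whether $\mathcal M'\in\mathrm{Abs}_\tau(\mathcal G)$. *[Proof in App. B.9.]*

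## 7 Conclusion

For finite acyclic models, the functional abstractions that a clustered graph admits are governed by simulation. Covering describes constructive $\tau$-abstractions exactly, and covering together with relays describes $\mathcal L_2$-consistent $\alpha$-abstractions exactly. This gives a polynomial-time test of whether a PCDAG loses anything relative to its base graph, and an explicit unrealizable model when it does. No algorithm can decide in general whether an individual model is realizable as an $\mathcal L_2$-consistent abstraction.

Our constructions use large low-level ranges, and we have not treated prescribed ranges or cyclic PCDAGs. Lem. 3 tolerates error, whereas Lem. 4 uses exact consistency. The criterion for reproducing confounders with arbitrarily small positive error remains open.

## Appendix A. Supplements

The following published results are used only for Thm. 4.

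### A.1 Periodic tilings

A *tile system* is a finite nonempty set $T$ with relations $\mathrm{Hor},\mathrm{Ver}\subseteq T^2$. A *periodic tiling* is a map $\theta:\mathbb Z_n^2\to T$, for some $n\ge1$, such that for all $x,y$,
$$(\theta(x,y),\theta(x+1,y))\in\mathrm{Hor},\qquad(\theta(x,y),\theta(x,y+1))\in\mathrm{Ver}.$$
It is undecidable whether a tile system has a periodic tiling (Gurevich and Koryakov, 1972).

### A.2 Private computation

Consider protocols for six parties with pairwise channels. Each party has an input and an independent random tape, uniform on a finite set. Its *view* consists of its input, its tape and the messages it receives. The view determines the messages it sends and its output.

From the table of any function $f$ of six inputs from a finite set, one can compute a protocol with a fixed finite number of rounds, finite message sets, and the following properties (Ben-Or, Goldwasser and Wigderson, 1988; Asharov and Lindell, 2017).

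- **Correctness.** For all inputs and tapes, every party outputs the value of $f$.
- **Privacy.** The joint law of the views of any one or two parties depends only on their inputs and the value of $f$.

Two views *agree* if the messages that each receives from the other are those that the other's view prescribes. By induction on rounds, six pairwise agreeing views are the views of one execution (Ishai et al., 2007).

## Appendix B. Proofs

We repeatedly use one observation. Every exogenous setting has positive probability. Under exact consistency, an event that is certain in the abstract model therefore holds for every exogenous setting of the base model.

### B.1 Proof of Lemma 1

Take an SCM on $\mathcal G$ and $W\in\mathbf C_j$. In the mechanism of $W$, repeatedly replace each argument in $\mathbf Q\cup\mathbf C_j$ by its own mechanism. By acyclicity this ends with a function $F_W$ of the vertices that feed $W$. If $j\notin I$, all the substituted equations hold under $\mathbf x_I$, so $W=F_W$. The functions $F_W$ define the required SCM on $\mathcal G^\circ$.

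Conversely, take an SCM on $\mathcal G^\circ$ with mechanisms $F_W$, and keep its exogenous variables. Give each $W\in\mathbf R$ a main register with its range in that SCM. For each pair $X\rightsquigarrow W$, choose a witnessing path and give each intermediate vertex an extra register. These registers copy the main register of $X$, or its value if $X$ is exogenous, along the path. The main register of $W$ applies $F_W$ to the values that arrive.

If the cluster of $W$ is not intervened on, neither is any intermediate vertex of these paths. The values that arrive are then correct. Projection onto the main registers therefore satisfies (1), with $\tau_{\mathbf U}$ the identity. The last claim follows by composition. ∎

### B.2 Proof of Lemma 2

Let $\mathcal M$ have mechanisms $F_V$ and exogenous laws $\mu_U$. For each $U$, choose a covering variable $S_U$ if there is one. Otherwise choose relay witnesses $S_U,S_U^*,Y_U,Y_U^*$; only in this case do we call $U$ relayed in this proof. By Lem. 1 it suffices to build a model $\mathcal N$ on $\mathcal H^\circ$.

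**Exogenous variables.** Give $S_U$ a component $T_U$ with law $\mu_U$. If $U$ is relayed, choose $n$ with $n\mu_U(t)>1$ for all $t$, and give $S_U^*$ a component $K_U=(\kappa_U,(\rho_t)_{t\in\mathcal R(U)})$. Here $\kappa_U$ is uniform on $[n]$ and $\rho_t$ has law $(n\mu_U-\delta_t)/(n-1)$. All these random variables are independent. Exogenous variables that receive no component are constant. Put
$$\Phi_U(t,c,K_U)=\begin{cases}t&\text{if }c=\kappa_U,\\ \rho_t&\text{otherwise.}\end{cases}$$
Then $\Phi_U(T_U,\kappa_U,K_U)=T_U$. For fixed $t$ and $c$, the law of $\Phi_U(t,c,K_U)$ is
$$\tfrac1n\delta_t+\tfrac{n-1}{n}\cdot\tfrac{n\mu_U-\delta_t}{n-1}=\mu_U.\tag{2}$$

**Endogenous variables.** The value of $Y\in\mathbf D_i$ consists of a *record* for each vertex that feeds $Y$, and an *override* in $\{*\}\cup\mathcal R(\mathbf C_i)$. The mechanism copies the complete value of each feeding vertex into its record and sets the override to $*$. The ranges are finite by acyclicity.

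**Range maps.** For $V\in\mathbf C_i$, let $\mathrm{Sim}(V)=\{Y:V\preceq Y\}\subseteq\mathbf D_i$. This set is nonempty, because $V$ belongs to some $\mathrm{Out}(U)$ and $U$ is covered or relayed. If $X$ covers a set containing $V$, then some member of $\mathrm{Sim}(V)$ has a record of $X$. Choose one such record and call it *$V$'s record of $X$*.

We define decoders $d_V:\mathcal R(\mathrm{Sim}(V))\to\mathcal R(V)$ along a topological order of $\mathcal G^\circ$. Fix one member of $\mathrm{Sim}(V)$. If its override is not $*$, then $d_V$ returns the $V$-coordinate of that override. Otherwise it returns $F_V$, evaluated at the following arguments.

- *An endogenous $W\rightsquigarrow V$.* Every member of $\mathrm{Sim}(W)$ covers $\mathrm{Out}(W)$, which contains $V$. Apply $d_W$ to $V$'s records of these members.
- *An exogenous $U\rightsquigarrow V$ that is covered, or relayed through the cluster of $V$.* Read $T_U$ from $V$'s record of $S_U$.
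- *An exogenous $U\rightsquigarrow V$ relayed through another cluster.* Use $\Phi_U(t,c,K_U)$. Read $t$ from the entry for $T_U$ in $V$'s record of $Y_U$. Read $c$ from the entry for $\kappa_U$ in $V$'s record of $Y_U^*$. Read $K_U$ from $V$'s record of $S_U^*$.

In the last case the entries exist by conditions 1 and 3 of Def. 6. Set $\alpha_i=(d_V)_{V\in\mathbf C_i}$. This map is surjective, since we can set all overrides in $\mathbf D_i$ to the desired value.

**Consistency.** Fix an intervention $\mathbf y_I$. If $U$ is relayed through a cluster in $I$, put $\widehat U=\Phi_U(t,c,K_U)$, where $t$ and $c$ are the constants that $\mathbf y_I$ assigns to the two entries above. Otherwise put $\widehat U=T_U$. By (2), the variables $\widehat U$ are independent with laws $\mu_U$.

In every cluster outside $I$, all records are accurate and all overrides are $*$. For $V$ in such a cluster, the decoded values therefore satisfy
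$$d_V=F_V\big((d_W)_{W\rightsquigarrow V},(\widehat U)_{U\rightsquigarrow V}\big).$$
These are the equations of $\mathcal M$ under the intervention $\alpha(\mathbf y_I)$. Hence
$$\alpha(\mathcal N(e,\mathbf y_I))=\mathcal M\big((\widehat U)_U,\alpha(\mathbf y_I)\big),$$
which proves $\mathcal L_2$-consistency. If no variable is relayed, then $\widehat U=T_U$ for every intervention, and (1) holds with $\tau_{\mathbf U}=(T_U)_U$. ∎

### B.3 Proof of Lemma 3

By Lem. 1, assume that the SCM is on $\mathcal H^\circ$. Let $\mathbf E_\pi$ be the set of variables on which $\beta_\pi$ depends. It is nonempty because the range maps are surjective.

We argue by downward induction on the length of $\pi$. Let $\pi$ end at $W\in\mathbf C_i$. Take any $\widetilde W\in\mathrm{Out}(W)$, say in $\mathbf C_j$, and let $\tilde\pi$ be $\pi$ extended to $\widetilde W$.

Intervene with values $\mathbf y$ on all clusters except $j$. In $\mathcal T_U$ the bit of $\tilde\pi$ then equals $\beta_\pi(\mathbf y_i)$ with certainty. In the base model, $\beta_{\tilde\pi}(\mathbf D_j)$ therefore equals $\beta_\pi(\mathbf y_i)$ with probability greater than $1/2$. So $\beta_\pi(\mathbf y_i)$ is determined by the law of $\beta_{\tilde\pi}(\mathbf D_j)$.

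That law depends on $\mathbf y$ only through variables that feed a member of $\mathbf E_{\tilde\pi}$. Every $Y\in\mathbf E_\pi$ thus feeds a member of $\mathbf E_{\tilde\pi}$, which simulates $\widetilde W$ by induction. As $\widetilde W$ was arbitrary, $Y$ covers $\mathrm{Out}(W)$, so $W\preceq Y$. ∎

### B.4 Proof of Lemma 4

Let $\mathbf O=\mathrm{Out}(U)$. Any exogenous variable covers the empty set, so assume $\mathbf O\neq\emptyset$. Take an SCM on $\mathcal H^\circ$ with a consistent abstraction onto $\mathcal T_U$.

Fix arbitrary values for all clusters $\mathbf D_j$ with $\mathbf C_j\cap\mathbf O=\emptyset$, and include them in every intervention below. Renumber the other clusters $1,\dots,r$ in a topological order of the PCDAG of $\mathcal H$. Let $X_j(\mathbf y_{<j},e)$ be the value that the mechanisms assign to $\mathbf D_j$. For $W\in\mathbf O\cap\mathbf C_j$, put
$$B_j(\mathbf y_{<j},e)=\beta_{U\to W}\big(X_j(\mathbf y_{<j},e)\big).$$

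In $\mathcal T_U$, the bits of all one-edge paths into unintervened clusters equal $U$. Intervening on all clusters except $j$, or on all except $i$ and $j$, gives the first two facts below. The third follows from the first and Lem. 3.

- **(B1)** $B_j$ is the same for every choice of $W$, and $B_j(\mathbf y_{<j},E)$ is a fair bit for every $\mathbf y_{<j}$.
- **(B2)** If $i<j$ and $\mathbf y_i=X_i(\mathbf y_{<i},e)$, then $B_j(\mathbf y_{<j},e)=B_i(\mathbf y_{<i},e)$.
- **(B3)** Every vertex on which $B_j$ depends covers $\mathbf O\cap\mathbf C_j$.

Let $\mathbf S$ be the set of exogenous variables on which $B_1$ depends. It is nonempty by (B1). If $r=1$, any member of $\mathbf S$ covers $\mathbf O$. If the abstraction is $\tau$-consistent, every $B_j$ equals the $U$-coordinate of $\tau_{\mathbf U}(e)$, and again any member of $\mathbf S$ covers $\mathbf O$. This proves the second claim.

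Assume now that $r\ge2$. Let $\mathbf J$ be the set of vertices, exogenous or in $\mathbf D_1$, on which *all* of $B_2,\dots,B_r$ depend. By (B3), each member of $\mathbf J$ covers $\mathbf O\setminus\mathbf C_1$.

**Claim.** If $(\mathbf y_1,\tilde e)$ agrees with $(X_1(e),e)$ on $\mathbf J$, then $B_2(\mathbf y_1,\tilde e)=B_1(e)$.

To prove this, let $t=B_1(e)$. For $2\le j\le r$, define
$$Z_j=\{(\mathbf z_1,e''):B_j(\mathbf z_1,\mathbf z_2,\dots,\mathbf z_{j-1},e'')=t\text{ for all }\mathbf z_2,\dots,\mathbf z_{j-1}\}.$$
By (B2) for the pair $(1,r)$, the point $(X_1(e),e)$ lies in $Z_r$. For $j\ge3$ we have $Z_j\subseteq Z_{j-1}$: given $\mathbf z_2,\dots,\mathbf z_{j-2}$, take $\mathbf z_{j-1}=X_{j-1}(\mathbf z_{<j-1},e'')$ and apply (B2) to the pair $(j-1,j)$. Moreover, changing a coordinate on which $B_j$ does not depend preserves membership in $Z_j$.

Start at $(X_1(e),e)$. For $j=r,r-1,\dots,2$ in turn, set all coordinates on which $B_j$ does not depend to their values in $(\mathbf y_1,\tilde e)$. After step $j$ the point lies in $Z_j$. At the end, every coordinate outside $\mathbf J$ has been set, and those in $\mathbf J$ agreed from the start. So $(\mathbf y_1,\tilde e)\in Z_2$, which proves the claim.

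If $\mathbf S\cap\mathbf J\ne\emptyset$, a common member covers $\mathbf O$. Assume that the two sets are disjoint. We find the two halves of a relay through cluster 1.

**The value.** Take $S\in\mathbf S$, and settings $e,\tilde e$ that differ only at $S$ and have $B_1(e)\neq B_1(\tilde e)$. Suppose that $S$ feeds no variable of $\mathbf J\cap\mathbf D_1$. Then $(X_1(\tilde e),\tilde e)$ and $(X_1(e),e)$ agree on $\mathbf J$. By (B2) and the claim,
$$B_1(\tilde e)=B_2(X_1(\tilde e),\tilde e)=B_1(e),$$
a contradiction. Hence $S\rightsquigarrow Y$ for some $Y\in\mathbf J\cap\mathbf D_1$.

**The key.** Suppose that no exogenous variable in $\mathbf J$ feeds a variable of $\mathbf J\cap\mathbf D_1$. Fix $e$ and put $\mathbf y_1=X_1(e)$. For any $\tilde e$, let $\hat e$ agree with $\tilde e$ on the exogenous variables in $\mathbf J$, and with $e$ elsewhere. Then $(\mathbf y_1,\tilde e)$ agrees with $(X_1(\hat e),\hat e)$ on $\mathbf J$. By the claim and $\mathbf S\cap\mathbf J=\emptyset$,
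$$B_2(\mathbf y_1,\tilde e)=B_1(\hat e)=B_1(e).$$
So $B_2(\mathbf y_1,\cdot)$ is constant, contrary to (B1). Hence $S^*\rightsquigarrow Y^*$ for some exogenous $S^*\in\mathbf J$ and some $Y^*\in\mathbf J\cap\mathbf D_1$.

By (B3), the vertices $S,Y,S^*,Y^*$ satisfy Def. 6. ∎

### B.5 Proof of Theorem 1 and Corollary 1

Suppose that the graphical condition holds. By Lem. 1, every abstraction admitted by $\mathcal G$ is an abstraction of $\mathcal M^\varphi$ for some $\mathcal M$ on $\mathcal G^\circ$. Lem. 2 and composition give the inclusion.

If $U$ violates the condition, then $\mathcal T_U\in\mathrm{Abs}_\tau(\mathcal G)\subseteq\mathrm{Abs}_\alpha(\mathcal G)$, while Lem. 4 excludes it from the corresponding class of $\mathcal H$.

Feeding is computed by graph search. Simulation is computed pair by pair, in reverse topological order of $\mathcal G^\circ$. A cover or relay involves at most four vertices, so all candidates can be checked in polynomial time. This proves the theorem.

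For the corollary, note that either condition makes every vertex $i$ of $\mathcal G$ simulated, necessarily by the vertex $i$ of $\mathcal H$. This holds for all $i$ exactly when the directed edges are contained as stated. In that case covering a set means feeding all its members. In a relay through $i$, the variable $S^*$ then feeds $Y^*=i$ and all other members of $\mathbf O$, so it covers $\mathbf O$. ∎

### B.6 Proof of Theorem 2

Apply Thm. 1 to the inclusion of the class of $\mathcal P(\mathcal G)$ in that of $\mathcal G$. By induction, $V\in\mathbf C_i$ simulates the vertex $i$ exactly when $V$ is full. Covering thus becomes serving, and Def. 6 becomes clause 2. If $|N|=1$, clause 2 implies clause 1, so this case need not be excluded.

If there is no bidirected edge, the nonempty sets $N$ are exactly the singletons. Every variable has an exogenous parent, so $\{i\}$ is served by an exogenous variable exactly when $\mathbf C_i$ contains a full variable.

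If $\mathbf C_i$ contains no full variable, take the token model of an exogenous parent of $i$ in $\mathcal P(\mathcal G)$. By Lem. 3, every abstraction onto it has error at least $1/2$. ∎

### B.7 Proof of Theorem 3

**Upper bound.** Define the *type* of $V\in\mathbf C_i$ recursively as the pair consisting of $i$ and the set of types of the members of $\mathrm{Out}(V)$. By induction, the last $m$ clusters in a topological order contain at most $n_m$ types.

Form a clustered graph with one variable for each type that occurs, with edges to the types it lists. Add one exogenous variable for each set of types that occurs as the image of some $\mathrm{Out}(U)$, with that set as its children. By induction, each variable and its type simulate each other. Every exogenous variable of either graph is therefore covered in the other, and Thm. 1 applies.

**Lower bound.** Level 0 consists of four variables in four singleton clusters. For $1\le m\le k-4$, level $m$ is a single cluster. It has one variable for each subset of level $m-1$ of size $\lfloor a_{m-1}/2\rfloor$, with edges to the members of that subset. Every variable has only private noise. Level $m$ has $a_m$ variables.

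For a nonempty subset $F$ of the top level, let $\mathcal G_F$ be obtained by deleting the other top variables. Since $k\ge6$, all these graphs have the same CDAG. Between any two of them, $V\preceq Y$ holds only for $V=Y$. This follows by induction on the level, because distinct sets of equal size do not contain one another. By Thm. 1, the class of $\mathcal G_F$ is contained in that of $\mathcal G_{F'}$ exactly when $F\subseteq F'$.

Finally, let $\mathcal H$ have the same class as the graph with its whole top level. By Thm. 1, each top variable $V$ has a simulator $Y_V$ in $\mathcal H$, and $Y_V\preceq\widetilde V$ for some top variable $\widetilde V$. Transitivity gives $\widetilde V=V$. If $Y_V=Y_W$, then $W\preceq Y_V\preceq V$, so $W=V$. Thus $\mathcal H$ has at least $a_{k-4}$ endogenous variables. ∎

### B.8 Proof of Theorem 4

**The graph.** The endogenous variables of $\mathcal G_0$ are $A,B,W$, five questions $J_1,\dots,J_5$ and five answers $Y_1,\dots,Y_5$. The exogenous variables are $U$, $K$ and $N_1,\dots,N_5$.

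| Variable | Parents |
|---|---|
| $A$, $B$ | $U$ |
| $W$ | $A,U$ |
| $J_l$ | $N_l$ |
| $Y_1$ | $J_1,A,B,K$ |
| $Y_2$ | $J_2,A,U,K$ |
| $Y_3$ | $J_3,B,U,K$ |
| $Y_l$ for $l=4,5$ | $J_l,A,B,U,K$ |

By Cor. 1, adding private noise to every variable would not change the class. From a tile system we compute an SCM $\mathcal M'$ that belongs to $\mathrm{Abs}_\alpha(\mathcal G_0)$ if and only if the system has a periodic tiling.

**Colours.** Let $\Sigma=T\times\{0,1\}^3$, and call the components of a colour $\mathrm{tile}$, $\mathrm{left}$, $\mathrm{right}$ and $w$. A colour is a *step* if $w=\mathrm{left}\ne\mathrm{right}$. A tuple $t=(t_1,\dots,t_6)\in\Sigma^6$ is *valid* if:

- **(V1)** $t_4=t_1$, $t_5=t_2$ and $w(t_6)\ne\mathrm{right}(t_6)$;
- **(V2)** $\mathrm{right}(t_2)=\mathrm{left}(t_3)$;
- **(V3)** if $t_2$ is a step, then $(\mathrm{tile}(t_1),\mathrm{tile}(t_3))\in\mathrm{Hor}$;
- **(V4)** if $t_3$ is a step, then $(\mathrm{tile}(t_2),\mathrm{tile}(t_1))\in\mathrm{Ver}$.

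Identify $\Sigma$ with a cyclic group. For inputs $s_1,\dots,s_6\in\Sigma^6$ with sum $t$, let $f=w(t_2)$ if $t$ is valid, and $f=\bot$ otherwise. Fix the protocol of App. A.2 for $f$. We write $s_h^m$ for coordinate $m$ of the input of party $h$.

Valid tuples exist with either value of $w(t_2)$: take all left and right bits to be zero. Hence any five inputs can be completed so that $f$ takes either value in $\{0,1\}$.

**The target distributions.** For $I\subseteq\{A,B\}$ and $\mathbf j\in[6]^5$, define a law $P_{I,\mathbf j}$ of $(W,Y_1,\dots,Y_5)$ as follows.

1. Draw a fair bit $W$.
2. Independently for each $h$ in the set $\{j_1,\dots,j_5\}$, draw $s_h$ uniformly from $\Sigma^6$ subject to
$$s_h^1=s_h^2\ \text{ if }B\notin I,\qquad s_h^3=s_h^4\text{ and }s_h^5=s_h^6\ \text{ if }A\notin I.\tag{3}$$
3. Put $Y_l=s_{j_l}^l$ for $l=1,2,3$.
4. Draw $Y_4,Y_5$ as the views of parties $j_4,j_5$, given these inputs and the output $W$. If $j_4=j_5$, they are the same view.

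The last step is well defined by privacy and the remark on completing inputs. These laws are rational and computable, and their supports grow with $I$.

**The abstract model.** For an integer $L\ge2$, put $\eta=1/L$. For $D\subseteq\{A,B\}$, define
$$\nu_{D,\mathbf j}=(1-\eta)^{-|D|}\sum_{I\subseteq D}(-\eta)^{|D\setminus I|}P_{I,\mathbf j}.$$
Each $\nu_{D,\mathbf j}$ has total mass one. Since the supports grow with $I$, all of them are nonnegative for large $L$. Find such an $L$ by search. The binomial theorem gives
$$\sum_{D\subseteq I}(1-\eta)^{|D|}\eta^{|I\setminus D|}\,\nu_{D,\mathbf j}=P_{I,\mathbf j}.\tag{4}$$

In $\mathcal M'$, let $A=\lambda_A$ and $B=\lambda_B$ be uniform on $[L]$, and let each $J_l$ be uniform on $[6]$. Add exogenous variables $\Xi_{D,\mathbf j}$ with laws $\nu_{D,\mathbf j}$, restricted to their supports. Set
$$(W,Y_1,\dots,Y_5)=\Xi_{D,(J_1,\dots,J_5)},\qquad D=\{X\in\{A,B\}:X\ne\lambda_X\}.$$
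The range of $Y_4$ and $Y_5$ is the finite set of all possible views. This is an acyclic SCM, on a graph with more edges than $\mathcal G_0$.

Consider an intervention that sets exactly the members of $I$ among $A$ and $B$. By (4), its distribution has the following description:

**(D)** The unintervened variables among $A,B,J_1,\dots,J_5$ are independent and uniform. Given all seven values, $(W,Y_1,\dots,Y_5)$ has law $P_{I,\mathbf j}$, with any intervened coordinates overwritten.

**A tiling gives a base model.** Let $\theta$ be a periodic tiling. By doubling its period $n$, assume that $n$ is even. For $x,y\in\mathbb Z_n$, put
$$c(x,y)=\big(\theta(x,y),\ x\bmod2,\ y\bmod2,\ (y+\mathbf 1[y\in\{x,x+1\}])\bmod2\big).$$
Then $c(x,y)$ is a step exactly when $y=x+1$.

Let $\Sigma_0$ be the group of vectors in $\Sigma^6$ whose entries sum to zero, with entries indexed by the parties. Take
$$U=(z,r_1,r_2,r_3,\lambda_A,\lambda_B)$$
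uniform on $\mathbb Z_n\times\Sigma_0^3\times[L]^2$. Let $K$ consist of the six random tapes and independent uniform $K_1,K_2,K_3\in\Sigma_0$. The questions are uniform on $[6]$.

Both $A$ and $B$ copy $U$. We mark their components with superscripts $A$ and $B$. The map $\alpha_A$ keeps the component $\lambda_A$, the map $\alpha_B$ keeps $\lambda_B$, and all other range maps are identities. Put
$$t=\big(c(z^A,z^B),\ c(z^A,z),\ c(z,z^B),\ c(z^A,z^B),\ c(z^A,z),\ c(z,z)\big),\qquad W=w(t_2).$$
The tuple $t$ is always valid. If $A$ is not intervened on, then $W=(z+1)\bmod2$ is fair. If $z^A$ is fixed, then $W$ is the parity of $z$, flipped at one even and one odd point, and is again fair.

Define the inputs by $(s_1^m,\dots,s_6^m)=(t_m,0,\dots,0)+g_m$, where
$$(g_1,\dots,g_6)=(K_1+r_1^B,\ K_1+r_1,\ K_2+r_2,\ K_2+r_2^A,\ K_3+r_3^A,\ K_3+r_3).$$
Let $Y_l=s^l_{J_l}$ for $l\le3$. For $l=4,5$, let $Y_l$ be the view of party $J_l$ in the execution with these inputs and tapes. Every mechanism uses only parents listed in the table.

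Fix an intervention and condition on $z,\lambda_A,\lambda_B$ and the questions. The three pairs $(g_1,g_2)$, $(g_3,g_4)$, $(g_5,g_6)$ are independent.

- If $B$ is not intervened on, then $g_1=g_2$ is uniform on $\Sigma_0$, and $t_1=t_2$.
- If $B$ is intervened on, then $g_1$ and $g_2$ are independent and uniform on $\Sigma_0$.

The other two pairs behave in the same way with $A$ in place of $B$. Any five entries of a uniform element of $\Sigma_0$ are independent and uniform. The inputs of the at most five questioned parties therefore have the law in step 2.

Given all six inputs, privacy gives the two views the law in step 4, since $f=W$. So (D) holds, and $\mathcal M'\in\mathrm{Abs}_\alpha(\mathcal G_0)$.

**A base model gives a tiling.** Let an SCM on $\mathcal G_0$ have a consistent abstraction onto $\mathcal M'$. Fix a value of $K$, and fix one preimage of each abstract value of each question. All interventions below set the questions to these preimages.

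For low-level values $a,b,u$, let $y_l(h)$ be the abstract value of $Y_l$ when its question is $h$. Let $\omega(a,u)$ be the abstract value of $W$. Intervene on both $A$ and $B$. For all $a,b,u$ and $\mathbf j$, the tuple
$$\big(\omega(a,u),y_1(j_1),\dots,y_5(j_5)\big)$$
lies in the support of $P_{\{A,B\},\mathbf j}$.

Taking $j_4=j_5$ shows that $y_4(h)=y_5(h)$ is a view of party $h$. Taking $j_4\ne j_5$ shows that these six views agree pairwise. They thus form an execution, with inputs $s_h(a,b,u)$ and output $\omega(a,u)$. By correctness, $t=\sum_hs_h$ is valid and $w(t_2)=\omega(a,u)$.

Taking $j_l=j_4$ gives $y_l(h)=s_h^l$ for $l\le3$. In view of the parents of $Y_1,Y_2,Y_3$, we may therefore write
$$t_1=t_1(a,b),\qquad t_2=t_2(a,u),\qquad t_3=t_3(u,b).$$

Let $a_u$ and $b_u$ be the values of $A$ and $B$ when $U=u$ and there is no intervention on them. Intervene on $A$ but not $B$, and then on $B$ but not $A$. Each view contains its party's input, so summing (3) over $h$ and using (V1) gives
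$$t_2(a,u)=t_1(a,b_u),\qquad t_3(u,b)=t_1(a_u,b),\qquad w(t_2(a_u,u))\ne\mathrm{right}(t_2(a_u,u)).\tag{5}$$

Define $c(x,y)=t_1(a_x,b_y)$ for $x,y\in\mathcal R(U)$. By (5), at $(a_x,b_y,u)$ we have
$$(t_1,t_2,t_3)=\big(c(x,y),c(x,u),c(u,y)\big).$$
By (V2), there is a function $p:\mathcal R(U)\to\{0,1\}$ with $\mathrm{left}(c(x,y))=p(x)$ and $\mathrm{right}(c(x,y))=p(y)$. By (5), $w(c(x,x))=1-p(x)$.

Let $\mu$ be the law of $U$. The bit $W$ is fair when $A$ is not intervened on, so $\sum_y\mu(y)p(y)=1/2$. It is also fair under the intervention $A=a_x$. Hence, for every $x$,
$$\sum_y\mu(y)\big[w(c(x,y))-p(y)\big]=0.$$
The term $y=x$ equals $\mu(x)(1-2p(x))$, which is nonzero. Some other term has the opposite sign. For that $y$ we have $w(c(x,y))=p(x)\ne p(y)$, so $c(x,y)$ is a step.

Every $x$ thus has a step to some $y$. Since $\mathcal R(U)$ is finite, there is a cycle $(x_i)_{i\in\mathbb Z_n}$ of steps. By (V3) and (V4), the map $\theta(i,j)=\mathrm{tile}(c(x_i,x_j))$ is a periodic tiling. The theorem now follows from App. A.1. ∎

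### B.9 Proof of Proposition 1

By Lem. 1 we may search for a base model on $\mathcal G^\circ$. We show that if one exists, then one exists with computably bounded ranges.

Let $m$ be the number of exogenous settings of $\mathcal M'$. Take one exogenous variable of the base model. The law of $\tau_{\mathbf U}(E)$ is a convex combination, over the values of that variable, of distributions on $m$ points. By Carathéodory's theorem we can reweight the variable so that at most $m$ values have positive weight and this law is unchanged, as in Rosset et al. (2018). Delete the other values, and repeat for each exogenous variable. Equation (1) holds pointwise, so it is preserved.

Next choose one preimage of every value of every abstract variable. In topological order, restrict the range of each base variable to its values in these preimages, together with the outputs of its mechanism on the restricted ranges of its parents. The range maps remain surjective and (1) is preserved. All ranges now have a bound computable from $\mathcal G$ and $\mathcal M'$.

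Enumerate all ranges, mechanisms, surjections $\alpha_i$ and maps $\tau_{\mathbf U}$ within this bound, and check (1) for each. It remains to ask whether some positive exogenous probabilities give $\tau_{\mathbf U}(E)$ the required law. This is a finite system of polynomial equations and inequalities with rational coefficients, and its solvability over the reals is decidable by Tarski's theorem. ∎
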